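\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\St}{\mathbf{St}}
\newcommand{\Rot}{\mathcal R}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Simultaneous disaggregation of agents\\ in stability problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A stability problem with two-party contracts and cardinally monotone Plott choice functions can be turned, by splitting all its agents at once, into a problem with linear agents and the same stable sets. Two further reductions, which use auxiliary agents, simultaneously split all sequential agents into their prescribed linear factors.

\section{Introduction}

Danilov \cite{D} showed that an agent who applies several Plott choice functions one after another can be replaced by clones, one for each function, without changing the stable systems of contracts. His theorem has three limitations. First, the agents being split must have no common contracts, so only one side of a two-sided market is reduced; whether both sides can be reduced together is left open. Second, the clones are linear only when the agent is sequential. Third, the correspondence of stable systems, which he expects to be an isomorphism of posets, is proved to be one only in a special bipartite case.

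We obtain the following results.
\begin{itemize}
\item If each contract has two participants and all choice functions are Plott and cardinally monotone, then \emph{all} agents can be split into linear clones so that the stable sets correspond bijectively (Theorem 1). Neither sequentiality nor bipartiteness is assumed. There are no auxiliary agents, and the construction takes polynomial time. Cardinal monotonicity cannot be weakened.
\item For contracts with any number of participants and arbitrary Plott factors, Danilov's theorem holds as soon as each contract has an unsplit participant. This can always be arranged by adding a passive agent to the contract. Under his original assumptions the bijection is always an isomorphism of posets (Theorem 2).
\item For two-party contracts and cardinally monotone Plott factors, all agents can be split into their prescribed factors while the contracts stay two-party and a bipartite problem stays bipartite. This takes at most two auxiliary linear agents per contract (Theorem 3). Without auxiliary agents it is impossible in general.
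\end{itemize}

The results closest to Theorem 1 are Fleiner's detachment theorem \cite{F10} and its recent extension to integer choice functions by Karzanov \cite{K26}. They split the agents into linear clones so that every stable set becomes a stable matching. This gives only an embedding, since the new problem may have additional stable matchings. We use clones of the same kind and exclude all additional matchings by giving a contract several copies, as is also done in \cite{D}. The idea of enforcing precedence between rotations by edges that are never used comes from the realization of distributive lattices by marriage problems \cite{GILS}. Here such edges have to be found among the given contracts. The simultaneous reduction in \cite{DK} leads to weak orders rather than linear ones. The one in \cite{CF} concerns linear orders with quotas, uses auxiliary agents, and is not bijective (see \cite[Remark 1]{K24}). A shortened form of its edge gadget is used in Theorem 3.

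Sections 2 and 3 collect what we need about choice functions and stable sets. The theorems are stated in Section 4. Section 5 shows by examples why their assumptions are needed, and Section 6 contains the proofs.

\section{Plott choice functions}

All sets are finite. We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$.

\subsection{Rejected elements}

A \emph{choice function} (CF) on $X$ assigns to each menu $A\subseteq X$ a subset $C(A)\subseteq A$. It is a \emph{Plott} CF if it has two properties:

\emph{consistency}: $C(A)\subseteq B\subseteq A$ implies $C(B)=C(A)$;

\emph{substitution}: $B\subseteq A$ implies $C(A)\cap B\subseteq C(B)$.

\noindent Such a CF is path independent: $C(A\cup B)=C(C(A)\cup B)$. A CF is \emph{cardinally monotone} if $B\subseteq A$ implies $|C(B)|\le|C(A)|$. It is \emph{linear} if it takes from each non-empty menu the best element of a fixed linear order. A menu $A$ is \emph{acceptable} if $C(A)=A$. The \emph{Blair relation} $B\preceq A$ means that $C(A\cup B)\subseteq A$. We work mostly with the set
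$$D(A)=\{x\in X:\ x\notin C(A+x)\}$$
of elements \emph{rejected under} $A$.\medskip

\textbf{Lemma 1.} \emph{Let $C$ be a Plott CF.}

(i) \emph{$C(A)=A-D(A)$ and $D(C(A))=D(A)$.}

(ii) \emph{$B\preceq A$ if and only if $B\subseteq A\cup D(A)$. In this case $C(A\cup B)=C(A)$ and $D(B)\subseteq D(A)$; for cardinally monotone $C$ also $|C(B)|\le |C(A)|$.}\medskip

Proof. Part (i) follows from the definition and path independence. By substitution, $D$ is monotone under inclusion. So if $B\subseteq A\cup D(A)$, then $C(A\cup B)\subseteq (A\cup B)-D(A)\subseteq A$. Conversely, let $B\preceq A$. Consistency gives $C(A\cup B)=C(A)$, and then $D(A\cup B)=D(A)$ by (i). This set contains both $B-A$ and $D(B)$. For the last assertion compare $B$ with $A\cup B$. $\Box$\medskip

We use this lemma without further reference.

\subsection{Sequential choice}

Let $C_1,\dots,C_q$ be Plott CFs on $X$, with rejection operators $D_1,\dots,D_q$. For a menu $A$ put
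$$R_1=A,\qquad A^i=C_i(R_i),\qquad R_{i+1}=R_i-A^i .$$
We call $A^1,\dots,A^q$ the \emph{shares} of $A$. Taking their union defines a CF $C=C_1*\dots*C_q$ with \emph{factors} $C_i$. It is a Plott CF \cite[Proposition 1]{D}, and it is called \emph{sequential} if the factors are linear. Since $R_{i+1}=R_i\cap D_i(R_i)$, each residual menu $R_i$ grows with $A$. Hence $C$ is cardinally monotone if its factors are.\medskip

\textbf{Lemma 2.} (i) $D(A)=\bigcap_i D_i(A^i)$.

(ii) \emph{Disjoint sets $A_1,\dots,A_q$ are the shares of their union if and only if $C_i(A_i)=A_i$ for all $i$, and $A_k\subseteq D_i(A_i)$ for all $i<k$.}

(iii) \emph{If $B\preceq A$ for $C$, then $B^i\preceq A^i$ for each $C_i$.}\medskip

Proof. (i) Note that $D_i(R_i)=D_i(A^i)$. Add $x$ to the menu. If $x\in D_i(A^i)$ for all $i<k$, the first $k-1$ shares do not change. Step $k$ then sees $R_k+x$, and it takes $x$ exactly when $x\notin D_k(A^k)$.

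(ii) Both statements say that $C_i(A_i\cup\dots\cup A_q)=A_i$ for all $i$.

(iii) By (i), $B-A\subseteq D_i(A^i)$ for all $i$. So the residual menus of $A\cup B$ are $R_i\cup(B-A)$, and they contain those of $B$. Thus $B^i\subseteq R_i\cup(B-A)\subseteq A^i\cup D_i(A^i)$. $\Box$

\subsection{Integration}

Let $\pi:Y\to X$ be a map with linearly ordered fibers, and let $C$ be a Plott CF on $X$. The \emph{integral} of $C$ is the CF on $Y$ that takes from a menu $B$ its best element over each $x\in C(\pi B)$. It is a Plott CF, and it is linear or cardinally monotone whenever $C$ is \cite[Section 2.3]{D}. By definition,
\begin{equation}\label{int}
\begin{gathered}
y\text{ is rejected under }B\iff\\
\pi y\in D(\pi B),\text{ or }B\text{ contains a better element of the fiber of }y.
\end{gathered}
\end{equation}
An agent whose CF is an integral of $C$ is said to \emph{follow} $C$.

\section{Stability problem}

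A \emph{problem} $I$ consists of a set $N$ of agents, a set $E$ of contracts, a set $P(e)\subseteq N$ of at least two participants for each contract $e$, and a Plott CF $C_a$ on the set $E(a)$ of contracts of each agent $a$. For $S\subseteq E$ put $S(a)=S\cap E(a)$. Let $D_a(S)$ be the set of contracts that $a$ rejects under $S(a)$, and write $S\preceq_aT$ if $S(a)\preceq T(a)$ for $C_a$. For a group of agents $G$, the relation $S\preceq_GT$ means that $S\preceq_aT$ for all $a\in G$. The set $S$ is \emph{stable} if
$$E-S=\bigcup_{a\in N}D_a(S).$$
This says that $S$ is acceptable to everybody and that no contract \emph{blocks} $S$, that is, lies outside $S$ and is rejected by none of its participants. The family of stable sets is $\St(I)$. In statements about running time, CFs are given by oracles.

In a \emph{pair problem} every contract has exactly two participants; parallel contracts are allowed. A pair problem is \emph{bipartite} if $N=F\sqcup W$ and every contract joins a firm from $F$ with a worker from $W$. The firms together then have the Plott CF $C_F(A)=\bigcup_{f\in F}C_f(A(f))$ on $E$, with rejection operator $D_F=\bigcup_f D_f$, and similarly for the workers.

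The \emph{double} $I^\diamond$ of a pair problem is a standard device (see \cite{Kp}). It has two replicas $a^0,a^1$ of each agent $a$, and each contract between $a$ and $b$ gives one contract between $a^0,b^1$ and one between $a^1,b^0$. The double is bipartite and has an involution $\tau$ exchanging its sides. The stable sets of $I$ correspond to the $\tau$-invariant stable sets of $I^\diamond$.

We rely on the following theorem of Alkan \cite{A} and Fleiner \cite{F03}. \emph{In a bipartite problem with cardinally monotone CFs:}
\begin{itemize}
\item[(L1)] \emph{$\St(I)$ is a non-empty distributive lattice under the order $\le$ given by $\preceq_F$, and $\preceq_W$ is the opposite order. Its extreme elements can be found in polynomial time.}
\item[(L2)] \emph{For each agent $a$, the size $|S(a)|$ is the same for all stable $S$.}
\item[(L3)] \emph{$S\vee T=C_F(S\cup T)$, $S\wedge T=C_W(S\cup T)$, and the indicator vectors satisfy $\chi_S+\chi_T=\chi_{S\vee T}+\chi_{S\wedge T}$.}
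\end{itemize}

Call a contract of a pair problem \emph{live} if it belongs to some stable set, and \emph{dead} if there is a stable set under which both participants reject it. A contract may be neither.\medskip

\textbf{Lemma 3.} \emph{In a pair problem with cardinally monotone CFs, no live contract is dead.}\medskip

Proof. Passing to the double, we may assume that the problem is bipartite. Let $S,T$ be stable and $e\in T$. By (L3), $e$ lies in $C_F(S\cup T)$ or in $C_W(S\cup T)$. By substitution, one of its participants does not reject it under $S$. $\Box$\medskip

In the rest of this section the problem is bipartite and the CFs are cardinally monotone.\medskip

\textbf{Lemma 4.} \emph{For stable $S$ and $T$,}
$$D_F(S\wedge T)=D_F(S)\cap D_F(T),\qquad D_W(S\vee T)=D_W(S)\cap D_W(T).$$

Proof. By symmetry it suffices to prove the first equality, in which $\subseteq$ is clear. Let $e\in D_F(S)\cap D_F(T)$ and $Q=S\wedge T$. Since $Q\subseteq S\cup T$, we have $e\notin Q$. Also $Q+e\preceq_FS$ and $Q+e\preceq_FT$. Hence $|C_F(Q+e)|\le|S|=|Q|$, so some $x\in Q+e$ is not chosen. This $x$ lies in $D_F(S)\cap D_F(T)$, and so outside $S\cup T$. Therefore $x=e$. $\Box$\medskip

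By Birkhoff's theorem, there is an isomorphism $J\mapsto S_J$ from the lattice of ideals (down-sets) of a poset $\Rot$ onto $\St(I)$. The elements of $\Rot$ are called \emph{rotations}. Let $\rho\notin J$, and let $J$ and $J+\rho$ be ideals. Applying (L3) to $J$ and the principal ideal of $\rho$, we see that the sets
$$\rho^+=S_{J+\rho}-S_J,\qquad \rho^-=S_J-S_{J+\rho}$$
depend only on $\rho$. Every maximal chain of $\St(I)$ uses each rotation exactly once. A contract that leaves the stable set along an increasing chain is rejected by its firm from then on, and never returns. So each contract lies in at most one $\rho^+$ and in at most one $\rho^-$. In particular, $|\Rot|\le|E|$.

\section{Disaggregation of all agents}

\textbf{Definition.} A \emph{splitting} of $I$ is a problem $\wt I$ with maps $\pi:\wt N\to N$ and $\pi:\wt E\to E$ such that $\pi$ takes the participants of each $\wt e\in\wt E$ bijectively onto those of $\pi\wt e$. The preimages of an agent are its \emph{clones}, and the preimages of a contract are its \emph{copies}; there may be none. The splitting is \emph{linear} if every clone of each agent $a$ follows some linear CF on $E(a)$. It is \emph{exact} if $\pi$ is injective on every stable set and $\wt S\mapsto\pi\wt S$ is a bijection $\pi_*:\St(\wt I)\to\St(I)$.\medskip

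For an exact splitting, $\wt S$ denotes the stable set lying over $S$. Our main result is the following.\medskip

\textbf{Theorem 1.} \emph{Every pair problem $I$ with cardinally monotone Plott CFs has an exact linear splitting $\wt I$, which can be constructed in polynomial time and has the following properties.}

a) \emph{An agent $a$ has at most $|C_a(E(a))|$ clones, and exactly $|S(a)|$ if $I$ has a stable set $S$. Two given clones are joined by at most one copy of each contract.}

b) \emph{For stable $S,T$ and any agent $a$, we have $S\preceq_aT$ if and only if every clone of $a$ weakly prefers $\wt T$ to $\wt S$.}\medskip

For bipartite $I$, the problem $\wt I$ is thus a stable marriage problem on a multigraph, and $\pi_*$ is an isomorphism of lattices. In general $\wt I$ is a stable roommates problem.

The orders of the clones in Theorem 1 are produced by the construction. In the next two theorems the clones follow factors given in advance, as in \cite{D}.

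Let $I$ be any problem, let $N=M\sqcup W$, and let $C_w=C_{w,1}*\dots*C_{w,q_w}$ with Plott factors for each $w\in W$. The \emph{full splitting} of $W$ is defined as follows. An agent $m\in M$ is not split and follows $C_m$. An agent $w\in W$ has clones $(w,i)$, $1\le i\le q_w$, and $(w,i)$ follows $C_{w,i}$. A contract $e$ has one copy $(e,j)$ for each vector of indices $j=(j_w)_{w\in P(e)\cap W}$. Its participants are the agents of $P(e)\cap M$ and the clones $(w,j_w)$. Everybody ranks the copies of one contract lexicographically, for a fixed enumeration of $W$, smaller vectors being better.\medskip

\textbf{Theorem 2.} a) \emph{If every contract has a participant in $M$, then the full splitting of $W$ is exact.}

b) \emph{If every contract has at most one participant in $W$, then moreover, for stable $S$ and $T$, we have $S\preceq_MT$ if and only if $\wt S\preceq_M\wt T$.}\medskip

In case b) the full splitting is the construction of \cite[Theorem 3]{D}, and the assertion is the isomorphism expected there. The hypothesis of a) can always be met: to each contract with $P(e)\subseteq W$, add a new participant who has no other contracts and accepts this one. This does not change the stable sets. So every problem with sequential agents reduces bijectively to one with linear agents. The added participant turns a two-party contract into a three-party one, which the last theorem avoids.\medskip

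\textbf{Theorem 3.} \emph{Let $I$ be a pair problem in which $C_a=C_{a,1}*\dots*C_{a,q_a}$ for every agent $a$, with cardinally monotone Plott factors. In time polynomial in $|E|$ and $\sum_aq_a$ one can construct a pair problem $\wt I$ with the following properties.}

a) \emph{Its agents are the clones $(a,i)$ and at most $2|E|$ auxiliary linear agents. The contracts of $(a,i)$ are labelled by elements of $E(a)$, and $(a,i)$ follows $C_{a,i}$ with respect to this labelling.}

b) \emph{Taking the labels of the contracts held by clones is a bijection $\St(\wt I)\to\St(I)$.}

c) \emph{If $I$ is bipartite, then so is $\wt I$, and the bijection is an isomorphism of lattices.}

\section{Discussion}

The construction in Theorem 2 is local. Those in Theorems 1 and 3 use the rotations of the whole problem. They identify its stable sets with those of a classical problem (in Theorem 3, when the factors are linear), but they are not a faster way to find one stable set.

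Theorem 1 gives up the prescribed factors, and Theorem 3 admits auxiliary agents. One of these concessions is necessary.\medskip

\textbf{Example 1.} A firm $f$ and a worker $w$ have a contract $e$. The firm also has contracts $x,y,z$ with a linear worker $w'$, who ranks them $x>y>z$. Let $C_f=C_1*C_2$, where
$$z>_1e>_1x>_1y,\qquad e>_2y>_2z>_2x .$$
Symmetrically, $w$ has contracts $x',y',z'$ with a linear firm $f'$, with the same orders. Then $f$ always takes $e$, together with the best available contract in the order $z>y>x$. There are nine stable sets $\{e,s,s'\}$, where $s\in\{x,y,z\}$ and $s'\in\{x',y',z'\}$.

Suppose there is an exact splitting with one clone following each factor, so that $f'$ and $w'$ are not split. Its stable sets are distinguished by the contracts $s,s'$ of the linear agents $w',f'$. By (L3), its lattice is the product of the two corresponding chains. Let $c(s,s')$ be the copy of $e$ in use.

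For fixed $s'$, the function $c(\cdot,s')$ is not constant. Otherwise the clone of $f$ that does not hold $e$ would hold $x,y,z$ along an increasing chain, while neither order has $x<y<z$. Likewise no function $c(s,\cdot)$ is constant. Now take $s,t,s'$ with $c(s,s')\ne c(t,s')$. For every $t'$, (L3) gives the equality of multisets
$$\{c(s,s'),c(t,t')\}=\{c(t,s'),c(s,t')\}.$$
Hence $c(s,t')=c(s,s')$ for all $t'$, a contradiction.\medskip

Next, Theorem 1 fails for \emph{every} Plott CF that is not cardinally monotone. The construction is the one used in \cite{HM} for the converse of the rural hospitals theorem.\medskip

\textbf{Example 2.} For such a CF $C$, path independence gives an acceptable menu $A$ and an element $e\notin A$ with $|C(A+e)|<|A|$. Then $e\in C(A+e)$; choose $x\in A-C(A+e)$. Let a firm have the CF $C$, each of its contracts being with a separate linear worker. Give each worker whose contract is outside $A+e$ a better contract with a private linear firm. Add a linear firm having contracts $x'>e'$ with the workers of $x$ and $e$, who prefer $x$ to $x'$ and $e'$ to $e$, respectively. Together with the private contracts, both $A+e'$ and $C(A+e)+x'$ are stable. Their sizes differ, so by (L2) there is no exact linear splitting.\medskip

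For three-party contracts, cardinal monotonicity does not give a reduction of polynomial size, even with auxiliary agents.\medskip

\textbf{Example 3.} Let an agent $a$ have the CF $C$ on a set $X$ of $n$ contracts. Each $x\in X$ has two more participants of its own. They are linear, share a second contract $x'$, and rank $x$ and $x'$ oppositely. The stable sets are $A\cup\{x':x\notin A\}$, where $A$ is any acceptable menu of $a$. The greedy CF of an ordered matroid is Plott and cardinally monotone \cite{F03}, and its acceptable menus are the independent sets. By Knuth's lower bound on the number of matroids \cite{Kn}, we obtain $2^{\Omega(2^n/n^{3/2})}$ different families of stable sets.

The stable sets of a problem with $m$ contracts and linear agents are determined by the relation ``some agent prefers $y$ to $y'$''. Their images under partial maps to our $2n$ contracts therefore form at most $2^{m^2}(2n+1)^m$ families. So some matroids require $m\ge2^{n/2-O(\log n)}$.\medskip

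Finally, Theorem 1 covers the integer model of \cite{K26}, at pseudo-polynomial size. There an edge $e$ has an integer capacity $b(e)$, and the CFs act on integer vectors, with $C(z)\wedge z'\le C(z')$ and $|C(z')|\le|C(z)|$ for $z'\le z$. Replace $e$ by $b(e)$ numbered contracts. From a menu with counting vector $z$, let an agent take the first $C(z)(e)$ available contracts of each edge $e$. The two axioms give substitution and cardinal monotonicity, which imply consistency. A stable set uses an initial segment of each edge, since a skipped contract would block it. For such sets, acceptability and blocking are the same as for their counting vectors. So the stable vectors are in bijection with all stable matchings of a linear splitting.

\section{Proofs of Theorems 1, 2 and 3}

\textbf{Proof of Theorem 1.} Until the last step we assume that $I$ is bipartite. Let $n$ be the common size of the stable sets.\medskip

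\emph{Step 1: rotations are cycles.} This description goes back to \cite{IL}, and for choice functions to \cite{FZ,K25}. We prove it in the form needed here.\medskip

\textbf{Lemma 5.} \emph{Let $S=S_J$ and $T=S_{J+\rho}$, where $\rho\notin J$. There are bijections $\alpha:\rho^+\to\rho^-$ and $\beta:\rho^-\to\rho^+$ such that}
\begin{equation}\label{ab}
C_F(S+e)=S+e-\alpha(e),\qquad C_W(T+s)=T+s-\beta(s).
\end{equation}
\emph{The map $\alpha$ preserves the firm of a contract, and $\beta$ preserves the worker. Both depend only on $\rho$, and the permutation $\beta\alpha$ is a single cycle.}\medskip

Proof. For later use we start with arbitrary stable sets $S<T$. Put
$$U=E-\bigl(S\cup D_F(S)\cup D_W(T)\bigr).$$
Since $D_F(S)\subseteq D_F(T)$, we have $T-S\subseteq U$. Stability gives $U\subseteq D_W(S)$ and $U\subseteq T\cup D_F(T)$. Hence $C_W(S\cup U)=S$ and $S\cup U\preceq_FT$.

Let $e\in U$. Since $S\subseteq S+e\preceq_FT$, the set $C_F(S+e)$ has $n$ elements, and it contains $e$. So it equals $S+e-\alpha(e)$ for some $\alpha(e)\in S$ with the same firm as $e$. As $\alpha(e)\in D_F(S+e)\subseteq D_F(T)$, we have $\alpha(e)\in S-T$.

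Let $s\in S-T$. The menu $(S\cup U)-s$ lies between $T$ and $S\cup U$. So the workers choose $n$ contracts from it, including all of $S-s$. Thus
$$C_W((S\cup U)-s)=S-s+\beta(s),$$
where $\beta(s)\in U$ has the same worker as $s$.

Let $Z$ be the set of elements of a cycle of the map $\beta\alpha:U\to U$. Then $\alpha$ is injective on $Z$, so the set $S^Z=(S-\alpha(Z))\cup Z$ has $n$ elements. Put $B=(S\cup U)-\alpha(Z)$. By substitution, $C_F(S\cup Z)\subseteq S^Z\subseteq C_W(B)$. By cardinal monotonicity, the left set has at least $n$ elements and the right one at most $n$. So all three coincide. It follows that $S^Z$ is acceptable to everybody and, since $T\subseteq B$, that
$$D_F(S^Z)\supseteq\alpha(Z)\cup D_F(S),\qquad D_W(S^Z)\supseteq(U-Z)\cup D_W(T).$$
These sets cover $E-S^Z$. Thus $S^Z$ is stable, and $S<S^Z\le T$.

Now let $S,T$ be as in the lemma. Then $S^Z=T$, so $Z=\rho^+$ and $\alpha(Z)=\rho^-$. This gives the bijections, the cycle and the first formula in (\ref{ab}). For $s\in\rho^-$, the menu $T+s$ lies between $T$ and $S\cup U$, so the workers choose $n$ contracts from it. By substitution they choose $(S\cap T)+s$. They also choose $\beta(s')$ for each $s'\in\rho^--s$, since $T+s\subseteq(S\cup U)-s'$. This proves the second formula.

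Finally, let $S_0$ and $\alpha_0$ correspond to the smallest ideal to which $\rho$ can be added. Then $\alpha_0(e)\in\rho^-\subseteq S$ and $\alpha_0(e)\in D_F(S_0+e)\subseteq D_F(S+e)$. Hence $\alpha=\alpha_0$. For $\beta$, compare in the same way with the largest such ideal. $\Box$\medskip

\emph{Step 2: seats.} Say that $e$ \emph{displaces} $e'$ for an agent $a$ if there are stable sets $S,T$, one covering the other, such that
$$S\preceq_aT,\qquad e\in T(a)-S(a),\qquad e'\in S(a)-C_a(S(a)+e).$$
By Lemma 5, for a firm these are the pairs $e,\alpha(e)$, and for a worker the pairs $s,\beta(s)$, over all rotations.

Traverse a maximal chain of $\St(I)$ in the direction in which $a$ improves. At each step, the contracts that $a$ loses are replaced one for one by those displacing them. Every live contract and every displacement occurs on the way, and no contract returns. So the live contracts of $a$ are partitioned, independently of the chain, into $|S(a)|$ sequences $k_0<k_1<\dots<k_r$ in which each term displaces the previous one. We call these ordered sets the \emph{seats} of $a$. Each stable set $S$ lies on a maximal chain, so it has exactly one contract $S[K]$ in each seat $K$. Moreover,
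\begin{equation}\label{seat}
k\in D_a(S)\iff k<S[K]\qquad(k\in K).
\end{equation}
Indeed, $k$ belongs to some $T$ on a maximal chain through $S$. If $k<S[K]$, then $T\preceq_aS$ and $k\notin S$, so $k\in D_a(S)$. If $k>S[K]$, then $S\preceq_aT$, so $D_a(S)\subseteq D_a(T)\not\ni k$.

A seat $K$ is \emph{on} a rotation $\rho$ if its contract changes at $\rho$. An agent is on $\rho$ if one of its seats is. A seat on $\rho$ contains one contract $k^+\in\rho^+$ and one contract $k^-\in\rho^-$, and they are neighbours in $K$. Say that $k\in K$ lies \emph{beyond} $\rho$ if $k\ge k^+$ (equivalently, $k>k^-$) for a firm, and if $k\le k^+$ (equivalently, $k<k^-$) for a worker. Then
\begin{equation}\label{beyond}
\rho\in J\iff S_J[K]\text{ lies beyond }\rho .
\end{equation}
An element of $K$ is determined by the set of rotations beyond which it lies.\medskip

\emph{Step 3: the splitting.} The clones of $a$ are its seats. Extend the order of a seat $K$ to a linear order $<_K$ on $E(a)$ by the following rule for $e\in E(a)-K$ and $k\in K$:
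\begin{equation}\label{ord}
e<_Kk\iff e\in D_a(T)\text{ for some stable }T\text{ with }T[K]\le k .
\end{equation}
The right side is monotone in $k$, so the rule places $e$ between two neighbours of $K$, or below or above all of $K$. Contracts put in the same place are ordered arbitrarily.

Consider triples $(e,K,L)$, where $K$ is a seat of the firm of $e$ and $L$ is a seat of its worker. Such a triple is a potential copy of $e$ joining $K$ and $L$. It is \emph{principal} if $e\in K\cap L$, so each live contract has exactly one principal copy. A non-principal triple is a \emph{guard} if
\begin{itemize}
\item[(G1)] for every stable $S$, at least one of $e\le_KS[K]$ and $e\le_LS[L]$ holds;
\item[(G2)] for some stable $S$, both hold.
\end{itemize}
The contracts of $\wt I$ are the principal copies and the guards. The clone $K$ follows $<_K$. Among the copies of one contract it puts the principal copy first, if it takes part in it, and orders the rest arbitrarily.

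For stable $S$, let $\wt S$ consist of the principal copies of its contracts. It gives one contract to each clone. Every other principal copy is rejected under $\wt S$, by (\ref{seat}) and the stability of $S$. Every guard is rejected by (G1). So $\wt S$ is stable. By (G2), all guards are dead in $\wt I$.\medskip

\emph{Step 4: there are enough guards.}\medskip

\textbf{Lemma 6.} \emph{Suppose that $\sigma$ covers $\rho$ in $\Rot$ and that no seat is on both. Then there is a guard $(e,K,L)$, with $K$ on $\rho$ and $L$ on $\sigma$, such that for every ideal $J$}
\begin{equation}\label{guard}
e\le_KS_J[K]\iff\rho\in J,\qquad e\le_LS_J[L]\iff\sigma\notin J .
\end{equation}

Proof. Let $H$ be the principal ideal of $\sigma$ with $\rho$ and $\sigma$ removed; it is an ideal. Put $S=S_H$, $S'=S_{H+\rho}$ and $S''=S_{H+\rho+\sigma}$. These are the only stable sets in the interval $[S,S'']$. Any non-principal triple satisfying (\ref{guard}) is a guard: (G1) holds because $\rho<\sigma$, and (G2) holds for $S'$.

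Write $f,w$ for the participants of the contract $e$ to be found. The first equivalence in (\ref{guard}) holds under the following condition:
\begin{itemize}
\item[(F)] $e\notin K$; $f$ rejects $e$ under $S_J$ only if $\rho\in J$; and $f$ rejects $e$ under some stable $T$ with $T[K]\in\rho^+$.
\end{itemize}
Indeed, by (\ref{beyond}) and (\ref{ord}), $e$ is then placed between the two contracts of $K$ that belong to $\rho^-$ and $\rho^+$. In the same way, the second equivalence holds under the condition
\begin{itemize}
\item[(W)] $e\notin L$; $w$ rejects $e$ under $S_J$ only if $\sigma\notin J$; and $w$ rejects $e$ under some stable $T$ with $T[L]\in\sigma^-$.
\end{itemize}

\emph{Case 1: a firm $f$ is on both rotations.} Let $K$ be a seat of $f$ on $\rho$. Take $e\in\sigma^-\cap E(f)$, and let $L$ be the worker's seat containing $e$. The second equivalence is then (\ref{beyond}). Since $K$ is not on $\sigma$, we have $e\notin K$ and $S''[K]=S'[K]\in\rho^+$. By (\ref{seat}) and (\ref{beyond}), $f$ rejects $e$ under $S_J$ exactly when $\sigma\in J$, and this implies $\rho\in J$. So (F) holds with $T=S''$.

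\emph{Case 2: a worker $w$ is on both rotations.} Let $L$ be a seat of $w$ on $\sigma$. Take $e\in\rho^+\cap E(w)$, and let $K$ be the firm's seat containing $e$. The first equivalence is (\ref{beyond}). The worker rejects $e$ exactly when $\rho\notin J$, and $L$ is not on $\rho$. So (W) holds with $T=S$.

\emph{Case 3: no agent is on both rotations.} Apply $\sigma$ without $\rho$, that is, put $X=(S-\sigma^-)\cup\sigma^+$. Then $X(a)=S''(a)$ for the agents on $\sigma$, and $X(a)=S(a)$ for the others. So $X$ is acceptable to everybody, $S\preceq_FX\preceq_FS''$, and $S''\preceq_WX$. As $X$ differs from $S,S',S''$, it is not stable. Let $e$, with participants $f$ and $w$, block it.

Since $S-X\subseteq D_F(X)$ and $S''-X\subseteq D_W(X)$, we have $e\notin S\cup S''$. Since $D_f(S)\subseteq D_f(X)$ and $D_w(S'')\subseteq D_w(X)$, we have
$$e\notin D_f(S),\qquad e\notin D_w(S'').$$
Stability of $S$ and $S''$ now gives $e\in D_w(S)$ and $e\in D_f(S'')$. Hence $X(w)\ne S(w)$ and $X(f)\ne S''(f)$, which means that $w$ is on $\sigma$ and $f$ is on $\rho$. Then $S'(w)=S(w)$ and $S'(f)=S''(f)$, so both participants reject $e$ under $S'$. By Lemma 3, $e$ lies in no seat.

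Let $K$ be any seat of $f$ on $\rho$, and $L$ any seat of $w$ on $\sigma$. Suppose $f$ rejects $e$ under some $S_J$ with $\rho\notin J$. By Lemma 4 it rejects $e$ under $S_J\wedge S'\le S$, and hence under $S$, which is false. Similarly, if $w$ rejected $e$ under $S_J$ with $\sigma\in J$, it would reject $e$ under $S_J\vee S'\ge S''$, and hence under $S''$. So (F) and (W) both hold with $T=S'$. $\Box$\medskip

\emph{Step 5: there are no other stable sets.} Let $\mu$ be stable in $\wt I$. By (L2) and Lemma 3, applied to $\wt I$, it gives each seat $K$ the principal copy of some contract $\mu[K]\in K$. Every principal copy $(e,K,L)$ is live in $\wt I$. So it either belongs to $\mu$ or is rejected under $\mu$ by exactly one of its participants. Thus one of three cases occurs:
$$\mu[K]=e=\mu[L];\qquad \mu[K]>_Ke>_L\mu[L];\qquad \mu[K]<_Ke<_L\mu[L].$$
If $e\in\rho^+\cup\rho^-$, it follows that $\mu[K]$ lies beyond $\rho$ exactly when $\mu[L]$ does. By Lemma 5, the contracts of $\rho^+\cup\rho^-$ join all the seats on $\rho$ into one cycle. So $\mu$ lies beyond $\rho$ either at all these seats or at none. Let $J$ be the set of rotations of the first kind.

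We claim that $J$ is an ideal. Otherwise some $\sigma\in J$ covers some $\rho\notin J$. For each single seat $K$ we have $\mu[K]=S_{J'}[K]$ for some ideal $J'$, and by (\ref{beyond}) the sets $J$ and $J'$ agree on the rotations that $K$ is on. Hence no seat is on both $\rho$ and $\sigma$. Take the guard $(e,K,L)$ of Lemma 6. The same observation, applied to $K$ and to $L$ separately, together with (\ref{guard}) gives $e>_K\mu[K]$ and $e>_L\mu[L]$. So the guard blocks $\mu$, a contradiction.

By (\ref{beyond}), the contracts $\mu[K]$ and $S_J[K]$ lie beyond the same rotations, for every seat $K$. Therefore $\mu=\wt{S_J}$, and the splitting is exact. Property a) holds by construction, and b) follows from (\ref{seat}).\medskip

\emph{Step 6: running time.} Let $T$ be the greatest stable set and let $S<T$. The objects $U,\alpha,\beta$ in the proof of Lemma 5 can be computed directly. We claim that every cover $T'$ of $S$ is among the stable sets $S^Z$. Let $U',\alpha',\beta'$ correspond to the pair $S,T'$. Then $U'\subseteq U$ and $\alpha'=\alpha$ on $U'$. For $s\in S-T'$ we have
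$$U-U'\subseteq D_W(T')\subseteq D_W((S\cup U')-s),$$
so $\beta'(s)=\beta(s)$. Thus $T'-S$ is a cycle of $\beta\alpha$, as claimed. The covers of $S$ are therefore the minimal ones among the sets $S^Z$.

Climbing one maximal chain yields all rotations and seats. Climbing from the bottom as far as possible without using $\rho$ yields the largest ideal omitting $\rho$, and so the order of $\Rot$. By (\ref{beyond}), each inequality on $S_J[K]$ is constant or has the form $\rho\in J$ or $\rho\notin J$. So (\ref{ord}) is decided by one oracle call, at the best stable set for $a$ with $T[K]\le k$. Conditions (G1) and (G2) involve at most two rotations and are read off from $\Rot$.\medskip

\emph{Step 7: the non-bipartite case.} Apply the construction to $I^\diamond$. The definitions of displacement, seats, principal copies and guards, and the rule (\ref{ord}), treat the two sides alike. So $\tau$ acts on all these objects. Make the arbitrary choices of order for the seats of the agents $a^0$, and carry them over to the seats of the agents $a^1$ by $\tau$. Then identify each clone and each copy with its image under $\tau$.

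The result is a linear splitting $\wt I$ of $I$ whose double is the exact splitting of $I^\diamond$ just constructed. The bijection for the doubles commutes with $\tau$. So it restricts to a bijection between the invariant stable sets, that is, between $\St(\wt I)$ and $\St(I)$. Injectivity of $\pi$ on stable sets and properties a) and b) are inherited. $\Box$\bigskip

\textbf{Proof of Theorem 2.} a) Let $S$ be stable, and let $S^{w,i}$ be the shares of $S(w)$. Lift each $e\in S$ to the copy $(e,j^*)$ with $e\in S^{w,j^*_w}$ for all $w\in P(e)\cap W$. The resulting set $\wt S$ is acceptable to everybody by (\ref{int}). We check that every copy $(e,j)\notin\wt S$ is rejected.

If $e\notin S$, some participant rejects $e$. If it lies in $M$, it also rejects $(e,j)$. If it lies in $W$, all its clones reject $e$ by Lemma 2(i). Now let $e\in S$. If $j_w<j^*_w$ for some $w$, the clone $(w,j_w)$ rejects $e$ by Lemma 2(ii). Otherwise $(e,j)$ is worse than $(e,j^*)$, and a participant from $M$ rejects it. So $\wt S$ is stable.

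Conversely, let $\mu$ be stable in $\wt I$ and put $S=\pi\mu$. Since every contract has a participant in $M$, the set $\mu$ contains at most one copy of it. Also $S$ is acceptable to the agents of $M$. Let $A_{w,i}$ be the projection of the set held by $(w,i)$. These sets partition $S(w)$, and $A_{w,i}$ is acceptable for $C_{w,i}$.

Let $(e,j)\in\mu$ and $i<j_w$. Lowering $j_w$ to $i$ gives a better copy of $e$. Its participants other than $(w,i)$ hold $(e,j)$, so by (\ref{int}) they do not reject it. Hence $(w,i)$ does. This clone holds no copy of $e$, so $e\in D_{w,i}(A_{w,i})$. By Lemma 2(ii), the sets $A_{w,i}$ are the shares of $S(w)$. Thus $S(w)$ is acceptable, and $\mu$ is the lift of $S$ described above.

If a contract $e$ blocked $S$, Lemma 2(i) would give, for each $w\in P(e)\cap W$, an index $j_w$ with $e\notin D_{w,j_w}(S^{w,j_w})$. Then $(e,j)$ would block $\mu$. So $S$ is stable, and a) is proved.

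b) By (\ref{int}), $\wt S\preceq_M\wt T$ implies $S\preceq_MT$; this is \cite[Proposition 3]{D}. Conversely, let $S\preceq_MT$, and let $e\in T(w)-S$ for some $w\in W$. No $m\in M$ rejects $e$ under $S$, because $D_m(S)\subseteq D_m(T)$. So $e$ is rejected by its only remaining participant $w$. Thus $T\preceq_wS$, and Lemma 2(iii) gives
$$D_{w,i}(T^{w,i})\subseteq D_{w,i}(S^{w,i})\quad\text{for all }i.$$
By Lemma 2(ii), a contract $e\in S(w)$ lies in the share with the least index $i$ such that $e\notin D_{w,i}(S^{w,i})$. The same holds for $T$. So for $e\in S\cap T$, the copy in $\wt T$ is at least as good as the copy in $\wt S$. Each $e\in S(m)-T$ is rejected by $m$ under $T$. By (\ref{int}), $m$ therefore rejects all of $\wt S(m)-\wt T$ under $\wt T$, that is, $\wt S\preceq_m\wt T$. $\Box$\bigskip

\textbf{Proof of Theorem 3.} \emph{Construction.} First delete the dead contracts. Replace each other contract $e$, with participants $a$ and $b$, by the following \emph{relay}. It has two new linear agents $p$ and $r$, a contract $e_a$ between $a$ and $p$, a contract $e_b$ between $r$ and $b$, and two contracts $g,h$ between $p$ and $r$. The orders are
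$$g>_pe_a>_ph,\qquad h>_re_b>_rg .$$
The contracts $e_a,e_b$ have the label $e$, and $a,b$ treat them as $e$. This is the gadget of \cite{CF} with its 6-cycle shortened to a 2-cycle. The original agents now have no common contracts; let $I'$ be their full splitting.

To obtain $\wt I$, add to $I'$, for each dead contract $e$ between $a$ and $b$, a copy of $e$ between every clone of $a$ and every clone of $b$. Each clone follows its factor and orders the copies of one contract arbitrarily. Then a) holds, and all CFs of $\wt I$ are cardinally monotone.\medskip

\emph{Bijection.} Consider a relay before the splitting. In a stable set $p$ holds a contract, since otherwise $h$ blocks, and so does $r$, since otherwise $g$ blocks. So the relay holds $\{e_a,e_b\}$, $\{g\}$ or $\{h\}$. In the first state none of its contracts blocks. In the second this is so exactly when $b$ rejects $e$, and in the third exactly when $a$ rejects $e$.

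By Theorem 2 and its proof, the splitting preserves the stable sets and gives the clones their shares. By Lemma 2(i), some copy of a dead contract blocks a stable set of $I'$ exactly when neither original participant rejects that contract. Hence the stable sets of $\wt I$ containing no copy of a dead contract correspond bijectively to the following data: a stable set $S$ of $I$ and, for each non-dead $e\notin S$, a participant who rejects $e$ under $S$. Since $e$ is not dead, this participant is unique. So each $S$ has exactly one such lift $\wt S$.

Let $e$ be dead, and let both participants reject it under $S$. Then all their clones reject all its copies under $\wt S$. So these copies are dead in $\wt I$, and by Lemma 3 they belong to no stable set. This proves b).\medskip

\emph{Order.} Let $I$ be bipartite, and name each relay so that $a$ is the firm. Declaring $p$ a worker and $r$ a firm makes $\wt I$ bipartite. In $\wt S$, the agent $r$ holds $h$ if $a$ rejects $e$. Otherwise it holds the copy of $e_b$ at the first clone of $b$ that does not reject $e$, or $g$ if there is no such clone.

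Let $S\le T$. By Lemma 2(iii), in passing from $\wt S$ to $\wt T$ the clones of firms weakly improve and the clones of workers weakly lose. So firms reject more and clones of workers reject less, and every agent $r$ weakly improves. Thus $\wt S\le\wt T$. Conversely, let $\wt S\le\wt T$ and $e\in S-T$. The agent $r$ of $e$ holds a copy of $e_b$ in $\wt S$, and $g$ or $h$ in $\wt T$. It does not lose, so it holds $h$, and the firm rejects $e$ under $T$. Hence $S\le T$, which proves c).\medskip

\emph{Running time.} We only need to recognize the dead contracts. Compute the poset $\Rot$ of $I^\diamond$ as in Step 6. The involution $\tau$ reverses the lattice and acts on rotations by $(\tau\rho)^\pm=\tau(\rho^\mp)$. The set $S_J$ is invariant exactly when $\rho\in J\iff\tau\rho\notin J$ for all $\rho$.

Fix a contract of $I$ and one of its two replicas $e$ in $I^\diamond$. By Lemma 4, the ideals $J$ with $e\in D_F(S_J)$, if there are any, are those containing a fixed ideal. A rotation $\rho$ belongs to that ideal exactly when the firm does not reject $e$ at the largest ideal omitting $\rho$. Dually, the ideals with $e\in D_W(S_J)$, if there are any, are those avoiding a set of rotations found in the same way. Existence is checked at the top and at the bottom of the lattice, respectively.

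So the conditions that $J$ is an ideal, that $S_J$ is invariant, and that both participants reject $e$ form an instance of 2-satisfiability in the variables ``$\rho\in J$''. It is decided in polynomial time. $\Box$

\end{document}
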